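# ON THE PRICE OF STRICT POSITIVITY IN PRECOLLAPSIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly positive distribution which factorizes with respect to a marginal hypergraph has a strictly positive extension which factorizes with respect to the original hypergraph. We determine how far from uniform the extension must be. Fix the hypergraph and the observed nodes, give every observed node $d$ states, and suppose that the ratio of the largest to the smallest probability is at most a constant $\rho>1$. Then some extension has ratio $O(d^\tau)$, where $\tau$ is an explicit sum of distances. In the worst case every extension has ratio at least $d^\tau/(\log d)^{O(1)}$, however many hidden states it uses. When separate bounds are prescribed for the factors and for the hidden state spaces, a maximum flow condition is sufficient up to constant factors and necessary up to powers of $\log d$. An example shows that a logarithmic loss in the latter statement is unavoidable.

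## 1. Introduction

Studený [12] proved that loglinear models are *precollapsible*. Given a hypergraph $\mathcal C$ over $N$ and a set $T\subset N$, the marginals for $T$ of the strictly positive $\mathcal C$-factorizable distributions form the loglinear model of a marginal hypergraph $\mathcal C^T$. The collapsibility of Asmussen and Edwards [1] is the case in which $\mathcal C^T$ is the induced hypergraph.

To extend a distribution $Q$ from $T$ to $N$, the proof in [12] lets the hidden nodes keep copies of their neighbours, perturbed by a sufficiently small noise. The extension is strictly positive, but its probabilities differ by large factors even when $Q$ is almost uniform. Since the hidden state spaces are arbitrary, one may hope to improve the theorem by using weaker interactions and more hidden states.

This paper finds the limit of such improvements for any fixed $\mathcal C$ and $T$. Every observed node has $d$ states, $d$ grows, and the ratio $\kappa(Q)=\max Q/\min Q$ is at most a constant $\rho>1$. There are three results.

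- The least ratio of an extension is, in the worst case, $d^\tau$ up to a power of $\log d$. Here $\tau$ is the least total length of routes which bring each set of $\mathcal C^T$ to a single set of $\mathcal C$ (Theorems 3.1(a) and 5.1(a)).
- Suppose that the ratio of each factor and the number of states of each hidden node have their own bounds, possibly infinite. Regard their logarithms as capacities. Up to multiplying the bounds by a power of $\log d$, all such $Q$ can be extended iff, for each $S\in\mathcal C^T$, the nodes of $S$ can simultaneously send a flow of $\log d$ each to one set of $\mathcal C$ (Theorems 3.1(b) and 5.1(b)).
- If the bounds exceed a constant, the exponential of the maximum flow gives the metric entropy of the class of marginals, at a fixed small accuracy and up to a power of $\log d$ (Theorem 5.2).

The constructions refine the noisy copying of [12]. The main contribution is the lower bounds, which also hold for approximate extensions. Counting the parameters of the model cannot give them, because their number is unbounded. We show instead that every marginal is close to a signed sum of models with few nonzero entries.

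The closest earlier result concerns a star with one hidden centre and $n$ observed leaves. Montúfar [10] showed, for prime powers $d$, that exactly $d^{n-1}$ hidden states are needed to represent all distributions. His lower bound uses the zeros of limit distributions. The bounds below hold for every hypergraph and for almost uniform distributions, and they restrict the interactions even when the number of states is free.

## 2. Basic concepts

### 2.1. POTENTIALS AND EXTENSIONS

Let $T$ be a nonempty proper subset of a finite set $N$. The nodes in $T$ are *observed*, those in $H=N\setminus T$ are *hidden*, and $h=|H|$. Each node $i$ has a nonempty finite state space $\mathbf X_i$, and $\mathbf X_A=\prod_{i\in A}\mathbf X_i$. We always assume $|\mathbf X_t|=d\ge2$ for $t\in T$. Configurations are written $(x,y)$ with $x\in\mathbf X_T$ and $y\in\mathbf X_H$. Logarithms are natural and $[q]=\{1,\dots,q\}$.

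A *potential* over $A$ is a nonnegative function on $\mathbf X_A$. The *ratio* of a strictly positive potential $R$ is $\kappa(R)=\max R/\min R$. The marginal of a potential $F$ over $N$ is $F^T(x)=\sum_yF(x,y)$.

A *hypergraph* $\mathcal C$ is a family of pairwise incomparable sets with union $N$. The class $\mathcal F_+(\mathcal C)$ consists of the probability distributions of the form

$$F=\prod_{L\in\mathcal C}\psi_L\cdot\prod_{i\in H}w_i,\tag{1}$$

where $\psi_L$ and $w_i$ are strictly positive potentials over $L$ and $\{i\}$. The $w_i$ could be absorbed in the $\psi_L$. They are kept apart because no bound will be imposed on them.

An *extension* of a distribution $Q$ on $\mathbf X_T$ is a distribution $P\in\mathcal F_+(\mathcal C)$, with any hidden state spaces, such that $P^T=Q$. For an *$\eta$-extension* we only require $\|P^T-Q\|\le\eta$, where $\|u\|=\sum_x|u(x)|$.

The phrase "for large $d$" refers to a threshold depending only on $\mathcal C$, $T$ and the constants fixed at the start of the statement.

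### 2.2. ROUTES AND THE MARGINAL HYPERGRAPH

Two sets of $\mathcal C$ are in the same *class* if they are joined by a chain of sets of $\mathcal C$ in which consecutive sets share a hidden node. Let $\partial L$ be the set of observed nodes covered by the class of $L$. The *marginal hypergraph* $\mathcal C^T$ of [12] consists of the maximal sets among the $\partial L$.

A *route* from $t\in T$ to $L\in\mathcal C$ is a sequence without repetitions

$$t=i_0,\ M_1,\ i_1,\ \dots,\ M_k,\ i_k\qquad(k\ge0),$$

where $i_1,\dots,i_k\in H$, $\{i_{r-1},i_r\}\subset M_r\in\mathcal C$ and $i_k\in L$. Its *length* is $k$. Such a sequence with repetitions can always be shortened to a route. A route from $t$ to $L$ exists iff $t\in\partial L$, and it stays in the class of $L$. Let $\ell(t,L)\le h$ be the least length of such a route, and put

$$\tau_S=\min_{L:\ \partial L=S}\ \sum_{t\in S}\ell(t,L),\qquad \tau=\sum_{S\in\mathcal C^T}\tau_S .$$

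Thus $\tau=0$ iff every set of $\mathcal C^T$ lies in a set of $\mathcal C$, which is the collapsible case.

Here are three examples in which $\mathcal C$ is the set of lines of a graph. A star with a hidden centre and $n$ observed leaves has $\tau=n-1$. A path with observed ends and $h$ hidden inner nodes has $\tau=h$. A path of $2k$ hidden nodes, each with its own observed leaf, has $\tau=k(k+1)$.

### 2.3. BUDGETS AND CUTS

A *budget* is a function $b:N\cup\mathcal C\to[1,\infty]$ with $b(t)=d$ for $t\in T$. A potential *respects* $b$ if $|\mathbf X_i|\le b(i)$ for $i\in H$ and it has a factorization (1) with $\kappa(\psi_L)\le b(L)$ for $L\in\mathcal C$. The budget $cb$ is obtained by multiplying the values of $b$ on $H\cup\mathcal C$ by $c$.

A *cut* for $L$ is a set $Z\subset N\cup\mathcal C$ which meets every route to $L$. Put

$$\Phi(L)=\min_{Z\text{ a cut for }L}\ \prod_{z\in Z}b(z),\qquad \Phi_S=\max_{L:\ \partial L=S}\Phi(L),\qquad \Phi=\max_{L\in\mathcal C}\Phi(L).$$

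Since $\partial L$ is a cut for $L$, one has $\Phi_S\le d^{|S|}$ and $\Phi\le d^{|T|}$.

By the max-flow min-cut theorem with vertex capacities [6], there are numbers $\xi_\pi\ge0$, indexed by the routes $\pi$ to $L$, such that

$$\sum_\pi\xi_\pi=\log\Phi(L),\qquad \sum_{\pi\ni z}\xi_\pi\le\log b(z)\quad\text{for }z\in N\cup\mathcal C.\tag{2}$$

The network in question has arcs from a source to the observed nodes, from each node to the sets containing it, from each set to its hidden nodes, and from the nodes of $L$ to a sink.

## 3. Precollapsibility with bounded ratios

In this section extensions are built by copying information along routes.

**LEMMA 3.1** *For every $\rho\ge1$ there is $c=c(\mathcal C,T,\rho)\ge1$ with the following property. Consider a set of routes to $L\in\mathcal C$. For each such route $\pi$, starting at $t_\pi$, let a map $\varphi_\pi:\mathbf X_{t_\pi}\to[q_\pi]$ be given, and write $\varphi(x)=[\varphi_\pi(x_{t_\pi})]_\pi$. Let $R$ be a strictly positive function on $\prod_\pi[q_\pi]$ with $\kappa(R)\le\rho$. Then there is a product $F=\prod_{M\in\mathcal C}\psi_M$ of strictly positive potentials such that $F^T=R\circ\varphi$ and*

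$$|\mathbf X_i|=\prod_{\pi\ni i}q_\pi\quad(i\in H),\qquad \kappa(\psi_M)\le c\prod_{\pi\ni M}q_\pi\quad(M\in\mathcal C).$$

*Proof.* We may assume $1\le R\le\rho$. Let $k_\pi$ be the length of $\pi$, let $k=\sum_\pi k_\pi$, and put $\varepsilon=1/(4\rho(k+1))$. The stochastic $q\times q$ matrix

$$U_q(u,v)=(1-\varepsilon)\mathbf 1[u=v]+\varepsilon/q$$

has ratio at most $q/\varepsilon$.

A state of a hidden node consists of one register with values in $[q_\pi]$ for each route $\pi$ through it. The $\pi$-register of $t_\pi$ is understood to be $\varphi_\pi(x_{t_\pi})$. For every step $i_{r-1},M_r,i_r$ of $\pi$, include in $\psi_{M_r}$ the factor $U_{q_\pi}$ evaluated at the $\pi$-registers of $i_{r-1}$ and $i_r$. Finally, include in $\psi_L$ a function $g$ of the last registers of all the routes.

Then $F^T=(Ag)\circ\varphi$, where $A=\bigotimes_\pi U_{q_\pi}^{k_\pi}$. One can write $A=(1-\alpha)I+\alpha B$ with $B$ stochastic and $\alpha=1-(1-\varepsilon)^k\le1/(4\rho)$. Hence $I-A$ has norm at most $1/2$ as an operator in the maximum norm. So $g=\sum_{n\ge0}(I-A)^nR$ satisfies $Ag=R$ and $|g|\le2\rho$. Moreover,

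$$(1-\alpha)g=R-\alpha Bg\ge1-2\rho\alpha\ge1/2 .$$

Thus $1/2\le g\le2\rho$, and the bound on $\kappa(\psi_M)$ holds with the constant $4\rho\,\varepsilon^{-k}$. The total length $k$ is bounded in terms of $\mathcal C$ and $T$. □

**THEOREM 3.1** *For every $\rho\ge1$ there is $c=c(\mathcal C,T,\rho)$ such that the following holds for all $d$ and all $Q\in\mathcal F_+(\mathcal C^T)$ on $\mathbf X_T$ with $\kappa(Q)\le\rho$.*

(a) *$Q$ has an extension $P$ with $|\mathbf X_H|=d^\tau$ and $\kappa(P)\le c\,d^\tau$.*

(b) *If a budget $b$ satisfies $\Phi_S=d^{|S|}$ for all $S\in\mathcal C^T$, then $Q$ has an extension which respects $cb$.*

*Proof.* Fix $o\in\mathbf X_T$ and put

$$u_A(x)=\sum_{B\subset A}(-1)^{|A\setminus B|}\log Q(x_B,o_{T\setminus B})\qquad(A\subset T).$$

Möbius inversion gives $\log Q=\sum_Au_A$. Since $Q$ factorizes, $u_A$ vanishes unless $A$ lies in a set of $\mathcal C^T$. Also $|u_A|\le2^{|A|-1}\log\rho$ for $A\ne\emptyset$. Hence $Q=\prod_{S\in\mathcal C^T}R_S$, where $R_S$ is a potential over $S$ with $\kappa(R_S)\le\rho^{3^{|T|}}$.

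We represent each $R_S$ by Lemma 3.1, using a set $L$ with $\partial L=S$. Different sets $S$ use different classes, and so their routes share no hidden node and no set of $\mathcal C$. The product of the representations is therefore an extension of $Q$.

For (a), choose $L$ attaining $\tau_S$ and one shortest route from each $t\in S$. Take $q_\pi=d$ and $\varphi_\pi$ bijective. The routes have total length $\tau$, and $\kappa(P)\le\prod_M\kappa(\psi_M)$. This gives both assertions.

For (b), choose $L$ with $\Phi(L)=d^{|S|}$ and a flow (2). Its value is $|S|\log d$, so the routes from each $t\in S$ carry exactly $\log d$. Put $q_\pi=\lceil e^{\xi_\pi}\rceil\le2e^{\xi_\pi}$. The product of the $q_\pi$ over the routes from $t$ is at least $d$, so $\varphi$ can be chosen injective on $\mathbf X_S$. Define $R$ by $R\circ\varphi=R_S$ on the image of $\varphi$, and by $\min R_S$ elsewhere. By (2), the product $\prod_{\pi\ni z}q_\pi$ is at most a constant multiple of $b(z)$ for every $z$. □

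## 4. Sparse approximation of marginals

Put $m=d^{|T|}+1$. A *network function* is a function on $\mathbf X_T$ of the form

$$x\mapsto\sum_{y\in[m]^H}\ \prod_{L\in\mathcal C}g_L\big((x,y)_L\big),$$

where the tables $g_L$ have arbitrary real entries. Its *size* is the total number of nonzero entries in these tables. A function is *$p$-sparse* if it is a sum of network functions of total size at most $p$.

We show that marginals are close to sparse functions, and then count the sparse functions. The first lemma limits what a single factor can see of the configurations with large conditional probability.

**LEMMA 4.1** *Let $F$ have the form (1), except that the $w_i$ may have zeros, and let $\theta>0$. Let $Z$ be a cut for $L$, and put $W=Z\cap N$ and $K=\prod_{M\in Z\cap\mathcal C}\kappa(\psi_M)$. For each $z\in\mathbf X_W$, the configurations $(x,y)$ which agree with $z$ and satisfy $F(x,y)>\theta F^T(x)$ have at most $K/\theta$ different restrictions to $L$.*

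*Proof.* Let $D$ consist of the hidden nodes from which a hidden node of $L$ can be reached by an alternating sequence of hidden nodes and incident sets of $\mathcal C$, all outside $Z$. Sequences with a single node are allowed.

An observed node of $L$ is a route of length zero, so it belongs to $W$. Hence $L\subset D\cup W$. Furthermore, every $M\in\mathcal C\setminus Z$ which meets $D$ lies in $D\cup W$. Indeed, a hidden node of $M\setminus W$ is in $D$, and an observed node of $M\setminus W$ would start a route avoiding $Z$.

Let $G(y_D)$ be the product of the $\psi_M$ for these sets $M$ and of the $w_i$ for $i\in D$, with $z$ substituted on $W$. It does not depend on the remaining coordinates.

Take $(x,y)$ as in the statement, so that $G(y_D)>0$. If $y_D$ is replaced by $y'_D$, then $F$ is multiplied by at least $G(y'_D)/(K\,G(y_D))$. Summing over $y'_D$ gives

$$F^T(x)\ge F(x,y)\,\frac{\sum_{y'_D}G(y'_D)}{K\,G(y_D)} .$$

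Therefore $G(y_D)>(\theta/K)\sum_{y'_D}G(y'_D)$. At most $K/\theta$ values of $y_D$ satisfy this inequality, and $z$ and $y_D$ determine the restriction to $L$. □

For a strictly positive potential $F$ put

$$\lambda_F(x)=|\mathbf X_H|\cdot\max_y\frac{F(x,y)}{F^T(x)} .$$

This is the maximum of $F(x,\cdot)$ divided by its mean, so

$$1\le\lambda_F(x)\le\min\{\kappa(F),|\mathbf X_H|\}.\tag{3}$$

**LEMMA 4.2** *Fix $0<\varepsilon<1$. The following holds for large $d$. Let $F$ have the form (1), let $f=F^T$, and let $\omega$ be a probability distribution on $\mathbf X_T$. In each of the two cases below there is a $p$-sparse function $u$ with*

$$\sum_x\omega(x)\,\Big|\frac{u(x)}{f(x)}-1\Big|\le\varepsilon .$$

(a) *$F$ respects a budget $b$, and $p=\Phi\,(\log d)^{5h+1}$.*

(b) *$\partial L=T$ for all $L\in\mathcal C$, a number $\Lambda\ge1$ satisfies $\lambda_F(x)\le d^\tau/\Lambda^h$ whenever $\omega(x)>0$, and $p=d^{|T|}(\log d)^{5h+1}/\Lambda$.*

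*Proof. Step 1: reduction to $m$ states.* There are potentials $a_i$ on $\mathbf X_i$, $i\in H$, each with at most $m$ nonzero values, such that

$$\sum_{s\in\mathbf X_i}a_i(s)=|\mathbf X_i|,\qquad \sum_yF(x,y)\prod_{i\in H}a_i(y_i)=f(x)\quad\text{for all }x.$$

To find them, start with $a_i\equiv1$ and treat the nodes one at a time. With the other potentials fixed, the requirements on $a_i$ are $m$ linear equations having a nonnegative solution. By Carathéodory's theorem they have a nonnegative solution with at most $m$ nonzero entries.

*Step 2: random halving.* Take independent uniform signs $\sigma_i^k(s)\in\{-1,1\}$ for $i\in H$, $s\in\mathbf X_i$ and $k\ge0$. Define

$$a_i^0=a_i,\qquad a_i^{k+1}=(1-\sigma_i^k)\,a_i^k .$$

At each level a weight is either doubled or erased, and its expectation is unchanged. Let $J=\lceil\log_2(4hm)\rceil$, which is $O(\log d)$. With probability at least $3/4$ all the $a_i^J$ vanish. In that event $a_i=\sum_{k<J}\sigma_i^ka_i^k$ for every $i$.

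For $j\in\{0,\dots,J-1\}^H$ put

$$F_j(x,y)=F(x,y)\prod_ia_i^{j_i}(y_i),\qquad f_j=F_j^T,\qquad \chi_j(y)=\prod_i\sigma_i^{j_i}(y_i).$$

Then $\mathbb E f_j=f$. With probability at least $3/4$,

$$f(x)=\sum_j\sum_y\chi_j(y)F_j(x,y)\quad\text{for all }x.\tag{4}$$

*Step 3: pruning.* Let $\theta=(\varepsilon/(10J^h))^2$. Call $(x,y)$ *$j$-heavy* if

$$\omega(x)>0\quad\text{and}\quad F_j(x,y)>\theta\,(f_j(x)+f(x)).$$

Let $A_{j,L}$ be the set of restrictions to $L$ of the $j$-heavy configurations. In the $j$-th term of (4) retain only the configurations whose restriction to every $L$ lies in $A_{j,L}$. Denote the retained part by $u_j(x)$ and the omitted part by $e_j(x)$.

The function $u_j$ is a network function of size at most $\sum_L|A_{j,L}|$. To see this, multiply $\psi_L$ by the indicator of $A_{j,L}$, and absorb each factor $w_ia_i^{j_i}\sigma_i^{j_i}$ in one set containing $i$. By Step 1 at most $m$ states of each hidden node occur.

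Fix $j$ and condition on all signs $\sigma_i^k$ with $k<j_i$. This fixes $F_j$ and the omitted configurations, while the random variables $\chi_j(y)$, $y\in\mathbf X_H$, remain orthonormal. No omitted configuration is $j$-heavy. Hence, if $\omega(x)>0$, the conditional expectation of $e_j(x)^2$ is

$$\sum_{y\text{ omitted}}F_j(x,y)^2\le\theta\,(f_j(x)+f(x))\,f_j(x)\le\theta\,(f_j(x)+f(x))^2 .$$

The Cauchy–Schwarz inequality and $\mathbb Ef_j=f$ give $\mathbb E|e_j(x)|\le2\sqrt\theta f(x)$. Consequently

$$\mathbb E\sum_x\omega(x)\sum_j\frac{|e_j(x)|}{f(x)}\le2J^h\sqrt\theta=\varepsilon/5.\tag{5}$$

*Step 4: the size in case* (a). Apply Lemma 4.1 to $F_j$ and to a cut attaining $\Phi(L)$, and sum over $z$. This gives $|A_{j,L}|\le\Phi/\theta$.

*Step 5: the size in case* (b). Fix $j$ and $L$. Call two hidden nodes adjacent if they lie in a common set of $\mathcal C$. For $0\le r<h$ let $H_r$ consist of the hidden nodes at distance $r$ from $L\cap H$. Add the nodes at infinite distance to $H_0$, so that the $H_r$ partition $H$. Put

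$$T_r=\{t\in T:\ell(t,L)\le r\},\qquad n_r=|T\setminus T_r| .$$

Then $\sum_{r<h}n_r=\sum_t\ell(t,L)\ge\tau$.

Each $H_r\cup T_r$ is a cut for $L$. Indeed, on a route from $t\notin T_r$ the first hidden node has distance at least $r$, the last has distance $0$, and a step changes the distance by at most one.

Define $\nu_r(y_{H_r})=\prod_{i\in H_r}a_i^{j_i}(y_i)/|\mathbf X_i|$, and let $\|\nu_r\|$ be its total mass. Step 1 gives $\mathbb E\|\nu_r\|=1$. A $j$-heavy configuration satisfies

$$\theta f(x)<F_j(x,y)\le\lambda_F(x)f(x)\prod_{r<h}\nu_r(y_{H_r}),$$

and therefore

$$\prod_{r<h}\nu_r(y_{H_r})>\theta\Lambda^hd^{-\tau}\ge\prod_{r<h}\big(\theta\Lambda d^{-n_r}\big).$$

So $\nu_r(y_{H_r})>\theta\Lambda d^{-n_r}$ for some $r$. For a given $r$, this leaves at most $\|\nu_r\|d^{n_r}/(\theta\Lambda)$ values of $y_{H_r}$. There are $d^{|T|-n_r}$ values of $x_{T_r}$. By Lemma 4.1, applied to the cut $H_r\cup T_r$, each pair of these values accounts for at most $1/\theta$ elements of $A_{j,L}$. Summing over $r$ we obtain

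$$\mathbb E|A_{j,L}|\le\frac{h\,d^{|T|}}{\theta^2\Lambda}.$$

*Step 6: conclusion.* In both cases $\mathbb E\sum_{j,L}|A_{j,L}|\le p/5$ for large $d$, because $J^h/\theta^2=O((\log d)^{5h})$. By Markov's inequality, the total size exceeds $p$ with probability at most $1/5$, and the sum in (5) exceeds $\varepsilon$ with probability at most $1/5$. Identity (4) fails with probability at most $1/4$. Some choice of signs avoids all three events, and then $u=\sum_ju_j$ is the required function. □

Given a finite set $\Theta$ of real thresholds, the *pattern* of a function $u$ is the array of signs of $u(x)-\vartheta$, for $x\in\mathbf X_T$ and $\vartheta\in\Theta$. A *lower-order product* is a function $v(x)=\prod_{t\in T}v_t(x_{T\setminus\{t\}})$ with real tables $v_t$.

We use Warren's theorem [14] in the form given in [7]. If $s\ge n$, then $s$ real polynomials of degree at most $D\ge1$ in $n$ variables take at most $(8eDs/n)^n$ sign vectors in $\{-,0,+\}^s$. In particular, the bound $(8eDs)^n$ holds for all $s,n\ge1$.

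**LEMMA 4.3** *There is $c=c(\mathcal C,T)$ such that the following holds whenever $|\Theta|\le d^{|T|+1}$ and $1\le p\le d^{|T|+1}$. The $p$-sparse functions have at most $d^{cp}$ patterns. Their products with lower-order products have at most $d^{\,c(p+d^{|T|-1})}$ patterns.*

*Proof.* We may assume that $p$ is an integer. After dropping or adding summands of size zero, a $p$-sparse function is a sum of exactly $p$ network functions. Their tables have at most $p|\mathcal C|m^{h+1}=d^{O(1)}$ positions altogether. So $p$ positions containing all the nonzero entries can be chosen in $d^{O(p)}$ ways.

For each choice, the $d^{O(1)}$ quantities $u(x)-\vartheta$ are polynomials of degree at most $|\mathcal C|$ in $p$ variables. A lower-order product adds $|T|$ to the degree and $|T|d^{|T|-1}$ to the number of variables. Warren's theorem gives both bounds. □

## 5. Lower bounds

The first step is to find an almost constant potential which no sufficiently sparse function approximates, even on a small fraction of its domain.

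**LEMMA 5.1** *For $0<\gamma<1$ and $\delta>0$ there is $\varepsilon=\varepsilon(\gamma,\delta)\in(0,1)$ such that, for large $d$, some $R:\mathbf X_T\to[1,1+\delta]$ has the following property. If $u$ is $d^{|T|}/(\log d)^2$-sparse and $v$ is a lower-order product, then $|uv/R-1|\le\varepsilon$ at fewer than $\gamma d^{|T|}$ points.*

*Proof.* Put $n=d^{|T|}$, $q=2^{\lceil3/\gamma\rceil}$ and $\varepsilon=\delta/(3q(1+\delta))$. Choose the values $R(x)$ independently and uniformly among the numbers $1+\delta k/q$, $k\in[q]$. Let $\Theta$ consist of the midpoints between consecutive such numbers.

The pattern of $uv$ determines, for each $x$, one of these $q$ numbers nearest to $u(x)v(x)$. This guess equals $R(x)$ wherever $|uv/R-1|\le\varepsilon$. A fixed array of guesses is correct at $\gamma n$ or more points with probability at most $2^nq^{-\gamma n}\le4^{-n}$. By Lemma 4.3 the number of patterns is $\exp(O(n/\log d))$, which is less than $2^n$ for large $d$. The union bound completes the proof. □

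**THEOREM 5.1** *For every $\rho>1$ there is $\eta=\eta(\mathcal C,T,\rho)>0$ such that the following holds for large $d$, with $\Lambda=(\log d)^{5h+3}$. There is $Q\in\mathcal F_+(\mathcal C^T)$ on $\mathbf X_T$ with $\kappa(Q)\le\rho$, every $\eta$-extension $P$ of which has these properties.*

(a) *Both $\kappa(P)$ and $|\mathbf X_H|$ are at least $d^\tau/\Lambda^h$.*

(b) *If $P$ respects a budget $b$, then $\Phi_S\ge d^{|S|}/\Lambda$ for all $S\in\mathcal C^T$.*

**Remark** The inequalities in (b) imply that the budget $\Lambda b$ satisfies the hypothesis of Theorem 3.1(b). Indeed, a cut for $L$ either contains $\partial L$ or contains an element of $H\cup\mathcal C$. Hence, if this single $Q$ has an $\eta$-extension respecting $b$, then every member of $\mathcal F_+(\mathcal C^T)$ on $\mathbf X_T$ with ratio at most $\rho$ has an exact extension respecting $c\Lambda b$.

*Proof.* For $S\in\mathcal C^T$ let $\mathcal C_S=\{L\in\mathcal C:\partial L=S\}$. Let $H_S$ be the set of hidden nodes it covers, and put $h_S=|H_S|$. The sets $H_S$ are disjoint. The family $\mathcal C_S$ is a hypergraph over $S\cup H_S$ with observed set $S$. The routes to its members are the same as in $\mathcal C$, so its parameters $\tau$ and $\Phi$ are $\tau_S$ and $\Phi_S$.

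Put $s=|\mathcal C^T|$, $\gamma=1/(4s)$ and $\delta=\rho^{1/s}-1$. Take $\varepsilon$ from Lemma 5.1. If $h_S>0$, let $R_S$ be the potential given by that lemma for $\mathcal C_S$. If $h_S=0$, then $\mathcal C_S=\{S\}$, $\tau_S=0$ and $\Phi_S=d^{|S|}$, and we take $R_S\equiv1$. Let $Q$ be proportional to $\prod_SR_S$, so that $\kappa(Q)\le\rho$. Put $\eta=\gamma\varepsilon/(3\rho)$.

Let $P$ be an $\eta$-extension of $Q$. Fix a factorization (1) of $P$, for part (b) one which respects $b$. Let $F_S$ be the product of the factors belonging to $\mathcal C_S$ and $H_S$, and let $f_S$ be its marginal for $S$.

*Claim.* Suppose that $h_S>0$ and that $G\subset\mathbf X_S$ has at least $d^{|S|}/s$ elements. Then for every $d^{|S|}/(\log d)^2$-sparse function $u$ (with respect to $\mathcal C_S$), the mean of $|u/f_S-1|$ over $G$ exceeds $\varepsilon/6$.

Suppose not. Then $|u/f_S-1|\le\varepsilon/3$ on at least half of $G$, that is, at $2\gamma d^{|S|}$ or more points.

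Since $Q\ge1/(\rho d^{|T|})$, the mean of $|P^T/Q-1|$ over $\mathbf X_T$ is at most $\rho\eta$. Fix $x_{T\setminus S}$ so that the same bound holds for the mean over $x_S$. On this slice $|P^T/Q-1|\le\varepsilon/3$ outside at most $\gamma d^{|S|}$ points.

The marginal $P^T$ is the product of $f_S$ and of potentials over the sets $\partial L\ne S$. Each of these sets omits a node of $S$, because $S$ is maximal. So does every other set of $\mathcal C^T$. Therefore, on the slice, $P^T/Q=f_Sv/R_S$ with a lower-order product $v$ on $\mathbf X_S$. It follows that

$$\Big|\frac{uv}{R_S}-1\Big|=\Big|\frac u{f_S}\cdot\frac{P^T}Q-1\Big|\le(1+\varepsilon/3)^2-1\le\varepsilon$$

at $\gamma d^{|S|}$ or more points. This contradicts the choice of $R_S$ and proves the claim.

To prove (b), suppose $\Phi_S<d^{|S|}/\Lambda$, so that $h_S>0$. Apply Lemma 4.2(a) to $F_S$, with accuracy $\varepsilon/6$ and with $\omega$ uniform on $\mathbf X_S$. The resulting function is $d^{|S|}/(\log d)^2$-sparse, which contradicts the claim.

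To prove (a), let

$$G_S=\{x_S\in\mathbf X_S:\ \lambda_{F_S}(x_S)<d^{\tau_S}/\Lambda^{h_S}\}.$$

If $h_S=0$, this set is empty. If $h_S>0$, then $|G_S|<d^{|S|}/s$. Otherwise Lemma 4.2(b), with accuracy $\varepsilon/6$ and $\omega$ uniform on $G_S$, would contradict the claim. Hence some $x\in\mathbf X_T$ satisfies $x_S\notin G_S$ for all $S$.

The conditional distribution of $y$ given this $x$ is the product of the distributions $F_S(x_S,\cdot)/f_S(x_S)$ and of a distribution on the remaining hidden nodes. Therefore

$$\lambda_P(x)\ge\prod_S\lambda_{F_S}(x_S)\ge d^\tau/\Lambda^h ,$$

and (a) follows from (3). □

The same tools measure how much of the model survives under a smaller budget. Let $n_\varepsilon(b)$ be the largest size of a set of marginals $P^T$, with $P\in\mathcal F_+(\mathcal C)$ respecting $b$, whose pairwise distances exceed $\varepsilon$.

**THEOREM 5.2** *There are $c_1,c_2\ge1$, depending only on $\mathcal C$ and $T$, with the following property. Fix $0<\varepsilon\le2^{-|T|}/9$. For large $d$, every budget $b$ which is at least $c_1$ on $H\cup\mathcal C$ satisfies*

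$$\Phi/c_2-1\le\log n_\varepsilon(b)\le\Phi\,(\log d)^{5h+3}.$$

*Proof.* Let $P$ respect $b$. Lemma 4.2(a) with $\omega=P^T$ gives a $p$-sparse function $u$ with $\|u-P^T\|\le\varepsilon/4$, where $p=\Phi(\log d)^{5h+1}$. Truncate $u$ to $[0,1]$ and round it down to multiples of $d^{-|T|-1}$. The result is within $\varepsilon/4+1/d\le\varepsilon/2$ of $P^T$. It is determined by the pattern of $u$ for the positive multiples of $d^{-|T|-1}$ up to $1$. Marginals at distance greater than $\varepsilon$ therefore give different patterns, and Lemma 4.3 yields the upper bound.

Let $c_1$ be the constant of Lemma 3.1 for $\rho=2$. Choose $L$ attaining $\Phi$, take a flow (2) for the budget $b/c_1$, and put $q_\pi=\lfloor e^{\xi_\pi}\rfloor\ge e^{\xi_\pi}/2$. The set $Y=\prod_\pi[q_\pi]$ has $n\ge\Phi/c$ elements, with $c=c(\mathcal C,T)$. We take $c_2=16c$ and may assume $n\ge2$.

The product of the $q_\pi$ over the routes from any $t$ is at most $d$. So $\varphi:\mathbf X_T\to Y$ can be chosen surjective, with fibres whose sizes differ by a factor of at most $2^{|T|}$. The fraction $\beta(z)$ of points mapped to $z\in Y$ is then at least $3a$, where $a=2^{-|T|}/(3n)$.

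Choose $k=\lfloor n/2\rfloor$ disjoint pairs $(z_r,z'_r)$ in $Y$. For $\sigma\in\{-1,1\}^k$ put

$$R_\sigma(z_r)=1+\sigma_ra/\beta(z_r),\qquad R_\sigma(z'_r)=1-\sigma_ra/\beta(z'_r),$$

and $R_\sigma=1$ at a possible unpaired point. Then $\kappa(R_\sigma)\le2$, and $d^{-|T|}R_\sigma\circ\varphi$ is a probability distribution. By Lemma 3.1 it has an extension respecting $b$.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the sign vectors. A greedy choice thus gives at least $e^{k/8}$ vectors which pairwise differ in more than $k/4$ places. Each differing place contributes $4a$ to the distance of the corresponding distributions. Their distances therefore exceed $ak\ge2^{-|T|}/9$, and

$$\log n_\varepsilon(b)\ge k/8\ge(n-1)/16\ge\Phi/c_2-1 .$$

□

## 6. Counterexample

The factor $\Lambda$ in Theorem 5.1(b) cannot be replaced by a constant. The following example adapts Lupanov's device [8] of tabulating all patterns on blocks of logarithmic length.

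**Example 6.1** Let $T=\{1,2\}$, $H=\{3\}$ and $\mathcal C=\{\{1,3\},\{2,3\}\}$. For large $d$ put $k=\lfloor(\log d)/7\rfloor$ and $q=\lceil d/k\rceil$, and consider the budget

$$b(3)=\infty,\qquad b(\{1,3\})=512q,\qquad b(\{2,3\})=\sqrt d .$$

Then $\Phi(\{2,3\})\le512qd$ and $\Phi(\{1,3\})\le d^{3/2}$, so $\Phi_T=O(d^2/\log d)$. Nevertheless every strictly positive $Q$ with $\kappa(Q)\le2$ has an extension respecting $b$.

Embed $\mathbf X_1$ in $[q]\times[k]$. Rescale $Q$ and extend it to a function $R:[q]\times[k]\times\mathbf X_2\to[1,2]$. The inversion in Lemma 3.1, with $\varepsilon=1/16$, gives

$$R(u,v,x_2)=\sum_{u'}U_q(u,u')\,g(u',v,x_2),\qquad 1/2\le g\le4 .$$

Take $\mathbf X_3=[q]\times\{1/4,8\}^k$, with states $(u',s)$. Put

$$\psi_{\{1,3\}}\big((u,v),(u',s)\big)=U_q(u,u')\,s_v .$$

Let $\psi_{\{2,3\}}(x_2,(u',s))$ be the probability of $s$ when its coordinates $s_v\in\{1/4,8\}$ are independent with means $g(u',v,x_2)$. Summing the product of the two potentials over $s$, and then over $u'$, gives $R$.

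The first potential has ratio at most $16q\cdot32$. In the second, each coordinate takes each of its values with a probability in $[1/31,30/31]$. Its ratio is therefore at most $30^k\le\sqrt d$.

## 7. Discussion

Montúfar and Rauh [11] asked for conditions on the number of hidden variables, their values and their interactions under which a marginal model contains a given hierarchical model. They treated binary variables with no interactions among the hidden ones. Martens, Chattopadhyay, Pitassi and Zemel [9] proved a trade-off between the number of hidden units and the size of the weights of a restricted Boltzmann machine. Brustle, Cai and Daskalakis [2] bounded the sample complexity of Markov fields with latent variables in terms of the alphabet size. Theorem 5.2 needs no bound on the hidden alphabets. For the star with $n$ leaves, an unrestricted centre and all ratios bounded by $K$, it applies with $\Phi=d\cdot\min\{d,K\}^{n-1}$ as soon as $K\ge c_1$.

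The sum of distances to a median also occurs in the communication bounds of Chattopadhyay, Radhakrishnan and Rudra [3]; see also [4]. Their argument adds up two-party bounds over cuts and loses a factor logarithmic in the number of terminals. Communication corresponds here to the logarithm of a ratio, so such a loss would affect the exponent of $d$. Theorem 5.1 obtains the exact exponent, but its hard distribution is random, whereas their functions are explicit.

Two other ingredients have precedents. Bounding the ranks of tensor networks by cuts is standard; see [5]. Repeated random halving is a classical method of sparsification, used for instance by Talagrand [13]. In Lemma 4.2 it is run separately at each hidden node, so that the resulting differences carry orthogonal products of signs.

Several questions remain open. We do not know whether the logarithmic factor in Theorem 5.1(a) can be removed, and the dependence on $\rho$ has not been optimized. The powers of $\log d$ grow with $h$, so the results say nothing about a fixed $d$ and a growing hypergraph. It would be interesting to know whether the loss in Lemma 4.2 can be made polynomial in the size of the hypergraph.

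## References

1. Asmussen, S. and Edwards, D. (1983) Collapsibility and response variables in contingency tables, *Biometrika*, **70**, pp. 567–578.
2. Brustle, J., Cai, Y. and Daskalakis, C. (2020) Multi-item mechanisms without item-independence: learnability via robustness, *Proceedings of the 21st ACM Conference on Economics and Computation*; arXiv:1911.02146.
3. Chattopadhyay, A., Radhakrishnan, J. and Rudra, A. (2014) Topology matters in communication, *Proceedings of the 55th IEEE Symposium on Foundations of Computer Science*.
4. Chattopadhyay, A. and Rudra, A. (2015) The range of topological effects on communication, arXiv:1504.06602.
5. Cui, S.X., Freedman, M.H., Sattath, O., Stong, R. and Minton, G. (2016) Quantum max-flow/min-cut, *Journal of Mathematical Physics*, **57**, 062206.
6. Ford, L.R. and Fulkerson, D.R. (1962) *Flows in Networks*. Princeton University Press, Princeton.
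7. Goldberg, P.W. and Jerrum, M.R. (1995) Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning*, **18**, pp. 131–148.
8. Lupanov, O.B. (1956) On rectifier and switching-and-rectifier schemes (in Russian), *Doklady Akademii Nauk SSSR*, **111**, pp. 1171–1174.
9. Martens, J., Chattopadhyay, A., Pitassi, T. and Zemel, R. (2013) On the representational efficiency of restricted Boltzmann machines, *Advances in Neural Information Processing Systems*, **26**.
10. Montúfar, G. (2013) Mixture decompositions of exponential families using a decomposition of their sample spaces, *Kybernetika*, **49**, pp. 23–39.
11. Montúfar, G. and Rauh, J. (2017) Hierarchical models as marginals of hierarchical models, *International Journal of Approximate Reasoning*, **88**, pp. 531–546.
12. Studený, M. (1997) On marginalization, collapsibility and precollapsibility, in V. Beneš and J. Štěpán (eds.), *Distributions with Given Marginals and Moment Problems*. Kluwer, Dordrecht, pp. 191–198.
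13. Talagrand, M. (1990) Embedding subspaces of $L_1$ into $\ell_1^N$, *Proceedings of the American Mathematical Society*, **108**, pp. 363–369.
14. Warren, H.E. (1968) Lower bounds for approximation by nonlinear manifolds, *Transactions of the American Mathematical Society*, **133**, pp. 167–178.
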